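\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Arw}{Arw}

\title{\Large\bf Stationarity and a Cube-Root Law for the Augmented Lagrangian
Method for Mathematical Programs with Second-Order Cone Complementarity Constraints}
\author{Claude}
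\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the augmented Lagrangian method (ALM) of Liang, Zhu, Zhang, Lin and Zhu
for mathematical programs with second-order cone complementarity constraints
(SOCMPCCs) when the penalty parameters $\rho_k$ are unbounded. Their main theorem
asserts that feasible limit points are K-stationary under a weak Robinson-type
condition. We show that this assertion is false, and we replace it by sharp results
for the same algorithm. Under a residual condition that is weaker than nondegeneracy,
a limit point is feasible and C-stationary, and the multiplier $\eta^k$ of the
complementarity constraint obeys an exact law: $(\eta^k)^3/\rho_k$ tends to an
explicit function of the limit point and the limit multipliers. If this value is zero,
the point is M-stationary. Under upper-level strict complementarity, it is zero exactly
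when the limit multipliers satisfy the K-stationarity conditions. Under a relaxed
nondegeneracy condition we further prove M-stationarity whenever the negative curvature
left in the subproblems is $o(\rho_k^{1/3})$, and this order is best possible. Bounded
negative curvature yields a condition strictly stronger than M-stationarity, and
generically strong stationarity.

\medskip
\noindent{\bf Keywords.}
Mathematical programs with second-order cone complementarity constraints, augmented
Lagrangian method, K-stationary point, M-stationary point, growth of multipliers.

\section{Introduction}

A mathematical program with second-order cone complementarity constraints (SOCMPCC)
requires two vector functions to lie in a product of second-order cones and to be
orthogonal. Such constraints appear when the optimality system of a second-order cone
program is part of a larger model. If all cones are half-lines, the problem is a
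classical mathematical program with complementarity constraints (MPCC).

Ye and Zhou \cite{YZ16,YZ17} computed the normal cones of the complementarity set and
developed Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity for SOCMPCCs. They
also showed that the classical KKT condition, called K-stationarity, implies
S-stationarity, and that the converse can fail for cones of dimension at least three.
Smoothing and approximation methods were studied in \cite{YF11,ZZZY19}. The method of
\cite{ZZZY19} reaches C-stationary points under a linear independence constraint
qualification (LICQ), and S-stationary points if strict complementarity holds as well.

For MPCCs, Izmailov et al.\ \cite{ISU12} proved that the augmented Lagrangian method
(ALM) reaches C-stationary points under MPCC-LICQ, and S-stationary points if the
multipliers stay bounded. Andreani et al.\ \cite{AHSS19} studied weaker constraint
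qualifications through sequential optimality conditions. Building on Scholtes
\cite{Sch01}, Andreani et al.\ \cite{ASS18} obtained M-stationarity under MPCC-LICQ for a
second-order ALM whose curvature tolerances tend to zero.

A second family of methods keeps the complementarity set as a constraint of each
subproblem \cite{GD22,JKMW23}. Its feasible limit points are M-stationary under
asymptotic regularity, and the framework of Jia et al.\ \cite{JKMW23} covers SOCMPCCs
after slack variables are introduced. Recent work treats semidefinite complementarity
\cite{SCKG26,HPD26} and B-stationarity for MPCCs \cite{BM26}. A smoothed ALM for vertical
complementarity constraints is given in \cite{WTP26}.

Liang et al.\ \cite{LZZLZ26} proposed an ALM for SOCMPCCs that penalizes every
constraint, so that the subproblems are smooth and unconstrained. They proved that its
limit points are K-stationary if the penalty parameters $\rho_k$ are bounded. For
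unbounded $\rho_k$, their main result \cite[Theorem 3.4]{LZZLZ26} draws the same
conclusion at feasible limit points satisfying the SOCMPCC-weak-Robinson's constraint
qualification (CQ). The proof argues that the multiplier $\eta^k$ of the complementarity
constraint is bounded. We shall see that $\eta^k$ can grow like $\rho_k^{1/3}$, and that
this order governs which kind of stationarity is obtained.

Our contributions are the following.
\begin{itemize}
\item We disprove \cite[Theorem 3.4]{LZZLZ26}. Its conclusion can fail at a nondegenerate
global minimizer, and its hypothesis does not imply the existence of any multiplier
(Examples \ref{ex1} and \ref{ex2}). Thus both must be changed.

\item Under a residual condition, we prove feasibility and C-stationarity of limit
points, and we compute the limit of $(\eta^k)^3/\rho_k$ in closed form. This gives a
sufficient test for M-stationarity and, under upper-level strict complementarity, an
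exact test for the K-stationarity conditions (Theorems \ref{thm:feas} and \ref{thm:law}).
The law requires no linear independence, strict complementarity or second derivatives.

\item We prove M-stationarity when the negative curvature in the subproblems is
$o(\rho_k^{1/3})$ (Theorem \ref{thm:second}). Compared with \cite{ASS18}, this covers
second-order cones, allows tolerances that tend to infinity, and allows dependent
standard constraints. If the negative curvature is bounded, the conclusion is strictly
stronger than M-stationarity, which is the guarantee in \cite{JKMW23}. The price,
relative to \cite{JKMW23}, is second-order information and a nondegeneracy-type CQ.
\end{itemize}

Section 2 collects definitions and proves two geometric lemmas. Section 3 recalls the
algorithm and analyzes it. Section 4 gives the counterexamples and shows that the results
are sharp. Section 5 concludes.

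\section{Preliminaries}

We write $\J F$ for the Jacobian of $F$, $\nabla F$ for its transpose, $\Pi_S$ for the
projection onto a closed convex set $S$, and $t_+=\max\{t,0\}$. The letter $C$ denotes
positive constants that do not depend on the iteration index.

First let $\K=\{x=(x_1,\bar x)\in\R\times\R^{m-1}: x_1\ge\|\bar x\|\}$ be a single cone,
with $\K=\R_+$ if $m=1$. Its polar is $\K^\circ=-\K$. Put
\[
\hat x=(x_1,-\bar x),\qquad \det x=x_1^2-\|\bar x\|^2,\qquad
x\circ y=(\ip xy,\ x_1\bar y+y_1\bar x),\qquad e=(1,0).
\]
We use the following standard facts; see \cite{AG03}. If $x,y\in\K$ are orthogonal, then
$x\circ y=0$. If both are also nonzero, then $x=x_1(1,w)$ and $y=y_1(1,-w)$ for a unit
vector $w$. The operator $\Arw(x):y\mapsto x\circ y$ is symmetric. If
$\bar x=\|\bar x\|w$ with $\|w\|=1$, it has eigenvalues $x_1\pm\|\bar x\|$ on $(1,\pm w)$
and $x_1$ on the orthogonal complement of these two vectors. Finally, $\exp(\Arw(v))$ is a
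positive multiple of a hyperbolic rotation, so it maps $\K$ onto $\K$.

Let $\Omega=\{(x,y)\in\K\times\K:\ip xy=0\}$. For $(x,y)\in\Omega$, consider the equation
\begin{equation}\label{weak}
\alpha\circ x=\beta\circ y .
\end{equation}
Its semidefinite analogue appears in \cite{HPD26}. By the description of $\Arw$,
\eqref{weak} means $\alpha=0$ if $x\in\inte\K$, and $\alpha\in\R\hat x$ if
$x\in\bd\K\setminus\{0\}$ and $y=0$. If $x=x_1(1,w)$ and $y=y_1(1,-w)$ are nonzero, it means
\begin{equation}\label{perp}
\alpha=\alpha_1(1,-w)+\alpha_\perp,\qquad \beta=\beta_1(1,w)+\beta_\perp,\qquad
x_1\alpha_\perp=y_1\beta_\perp,
\end{equation}
with $\alpha_\perp,\beta_\perp$ orthogonal to $(1,\pm w)$.

We denote the regular normal cone of $\Omega$ by $\widehat N_\Omega$. The limiting normal
cone $N_\Omega(x,y)$ consists of the limits of regular normals at points of $\Omega$ tending
to $(x,y)$. The mapping $N_\Omega$ has a closed graph.

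\begin{lema}[\cite{YZ17}]\label{lem:normal}
Let $(x,y)\in\Omega$. If $x+y\in\inte\K$, then $\widehat N_\Omega(x,y)$ is the solution set of
\eqref{weak}. If $x\in\bd\K\setminus\{0\}$, then
$\widehat N_\Omega(x,0)=\{(\alpha,\beta):\alpha\in\R_-\hat x,\ \ip\beta{\hat x}\le0\}$, and
symmetrically at $(0,y)$. Moreover, $\widehat N_\Omega(0,0)=(-\K)\times(-\K)$.
\end{lema}

The problem studied in this paper is
\begin{equation}\label{P}
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\in\K,\quad H(z)\in\K,\quad
\ip{G(z)}{H(z)}=0,
\end{equation}
where $z\in\R^n$, all functions are continuously differentiable, and now
$\K=\K_1\times\dots\times\K_J$ with $\K_i$ a second-order cone of dimension $m_i$. The
operations $\circ$ and $\Arw$ act blockwise, and $\Omega_i$ is the complementarity set of
$\K_i$. Let $X$ be the feasible set and $F=(g,h,G,H)$.

For $z^*\in X$ put $G^*=G(z^*)$, $H^*=H(z^*)$ and $I_g=\{j:g_j(z^*)=0\}$. As in
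\cite{LZZLZ26}, the blocks are partitioned into
\[
\begin{array}{ll}
I_1=\{i:G_i^*=0,\ H_i^*\in\inte\K_i\}, & I_2=\{i:G_i^*\in\inte\K_i,\ H_i^*=0\},\\[2pt]
I_3=\{i:G_i^*,H_i^*\in\bd\K_i\setminus\{0\}\}, & I_4=\{i:G_i^*=0,\ H_i^*\in\bd\K_i\setminus\{0\}\},\\[2pt]
I_5=\{i:G_i^*\in\bd\K_i\setminus\{0\},\ H_i^*=0\}, & I_6=\{i:G_i^*=H_i^*=0\}.
\end{array}
\]
Let $W$ be the space of all $\omega=(\lambda,\mu,\alpha,\beta)$ with $\lambda_j=0$ for
$j\notin I_g$ and $\alpha\circ G^*=\beta\circ H^*$.

\begin{defi}[\cite{YZ16}]\label{def:stat}
A \emph{multiplier} at $z^*\in X$ is a vector $\omega\in W$ with $\lambda\ge0$ and
$\nabla f(z^*)+\nabla F(z^*)\omega=0$. It is a \emph{C-, M-} or \emph{S-multiplier} if, for all $i$,
\[
\ip{\alpha_i}{\beta_i}\ge0,\qquad (\alpha_i,\beta_i)\in N_{\Omega_i}(G_i^*,H_i^*),\qquad\text{or}\qquad
(\alpha_i,\beta_i)\in\widehat N_{\Omega_i}(G_i^*,H_i^*),
\]
respectively. It is a \emph{K-multiplier} if
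\begin{equation}\label{Kcond}
\begin{cases}
\alpha_i\in\R\hat G_i^*,\quad \beta_i\in\R\hat H_i^*, & i\in I_3,\\
\alpha_i\in-\K_i+\R_+H_i^*,\quad \beta_i\in\R_-\hat H_i^*, & i\in I_4,\\
\alpha_i\in\R_-\hat G_i^*,\quad \beta_i\in-\K_i+\R_+G_i^*, & i\in I_5,\\
\alpha_i,\beta_i\in-\K_i, & i\in I_6.
\end{cases}
\end{equation}
The point $z^*$ is \emph{C-, M-, S-} or \emph{K-stationary} if it has a multiplier of that kind.
\end{defi}

The next definition extends the notion used for MPCCs in \cite{Sch01}.

\begin{defi}
A multiplier satisfies \emph{upper-level strict complementarity} (ULSC) if
$\ip{\alpha_i}{\beta_i}\ne0$ for $i\in I_4\cup I_5$ and $\det\alpha_i\det\beta_i\ne0$ for $i\in I_6$.
\end{defi}

\begin{defi}
A point $z^*\in X$ is \emph{nondegenerate} if $\omega\in W$ and $\nabla F(z^*)\omega=0$ imply
$\omega=0$. It satisfies \emph{relaxed nondegeneracy} if they imply $(\alpha,\beta)=0$, and the
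gradients of $g_j$ $(j\in I_g)$ and of all $h_j$ form a family of constant rank near $z^*$.
\end{defi}

We need the SOCMPCC-weak-Robinson's CQ \cite[Definition 2.2]{LZZLZ26} only for problems
without $g$ and $h$ that have a single block, belonging to $I_3$. There it states that
$\nabla G(z^*)\hat G^*$ and $\nabla H(z^*)\hat H^*$ are positively linearly independent.

In the rest of this section $\K$ is again a single cone. On the closed set
\[
\C=\Big\{(\alpha,\beta):\ \det\alpha\det\beta\ge0,\ \ \ip\alpha\beta\ge\sqrt{\det\alpha\det\beta}\Big\}
\]
we define
\begin{equation}\label{kappa}
\kappa(\alpha,\beta)=
\begin{cases}
0, & \alpha\in-\K\ \text{or}\ \beta\in-\K,\\
\ip\alpha\beta, & \alpha\in\K\ \text{or}\ \beta\in\K,\\
\frac12\Big(\ip\alpha\beta+\sgn(\gamma_1)\sqrt{\ip\alpha\beta^2-\det\alpha\det\beta}\Big),
& \det\alpha<0\ \text{and}\ \det\beta<0,
\end{cases}
\end{equation}
where $\gamma=\sqrt{-\det\beta}\,\alpha+\sqrt{-\det\alpha}\,\hat\beta$. Where the first two cases
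overlap we have $\ip\alpha\beta=0$, so $\kappa$ is well defined. It is nonnegative, and it is
positive in the third case. Hence
\begin{equation}\label{kzero}
\kappa(\alpha,\beta)=0\iff \alpha\in-\K,\ \text{ or }\ \beta\in-\K,\ \text{ or }\ \ip\alpha\beta=0 .
\end{equation}

The following lemma is the source of the cube-root law. The four sequences in it may be unbounded.

\begin{lema}\label{lem:kappa}
Let $A^k,B^k,P^k,Q^k\in\K$ satisfy $\ip{A^k}{P^k}=\ip{B^k}{Q^k}=0$, and suppose that
$\alpha^k:=B^k-P^k\to\alpha$ and $\beta^k:=A^k-Q^k\to\beta$. Then $(\alpha,\beta)\in\C$ and
$\ip{A^k}{B^k}\to\kappa(\alpha,\beta)$.
\end{lema}

\begin{proof}
We drop the index from $A,B,P,Q$ and put $\theta=\ip AB\ge0$ and $\theta'=\ip PQ\ge0$. Then
$\ip{\alpha^k}{\beta^k}=\theta+\theta'$. The hypotheses are preserved if $\alpha^k$ and $\beta^k$ are
exchanged. They are also preserved if both change sign, which exchanges $\theta$ and $\theta'$.

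Suppose that one of the four vectors vanishes, say $P=0$. Then $\alpha^k=B$. Either $\det B=0$,
or $B\in\inte\K$, in which case $Q=0$ and $\beta^k\in\K$. In both cases
$(\alpha^k,\beta^k)\in\C$, because
$\ip xy\ge x_1y_1-\|\bar x\|\|\bar y\|\ge\sqrt{\det x\det y}$ for $x,y\in\K$.

If none vanishes, then $A=s(1,w)$, $P=t(1,-w)$, $B=s'(1,w')$ and $Q=t'(1,-w')$, with positive
coefficients and unit vectors $w,w'$. With $\chi=1+\ip w{w'}\ge0$ we find
\begin{equation}\label{four}
\theta=\chi ss',\qquad \theta'=\chi tt',\qquad \det\alpha^k=-2\chi s't,\qquad \det\beta^k=-2\chi st'.
\end{equation}
Thus $\det\alpha^k\det\beta^k=4\theta\theta'\le(\theta+\theta')^2$, and again
$(\alpha^k,\beta^k)\in\C$. By closedness, $(\alpha,\beta)\in\C$. It remains to find the limit of $\theta$.

\emph{Case 1: $\alpha\in-\K$ or $\beta\in-\K$.} Say $\alpha\in-\K$, and suppose that
$\theta\ge c_0>0$ along a subsequence. Then $B\ne0$. Since
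$c_0\le\ip{\alpha^k}A\le\|\alpha^k-\alpha\|\|A\|$, we have $\|A\|\to\infty$, and so $\|Q\|\to\infty$.
Since $\ip\alpha\beta\ge c_0$, we have $\alpha\neq0$, so $\alpha_1<0$ and $P_1>B_1$ for large $k$.
Hence \eqref{four} applies, with $t>s'$ and $s/t'\to1$. From $\det\alpha^k\le0\le\det\alpha$ we get
$\det\alpha=0$, and so $\theta\theta'\to0$. But $\theta^2\le(s/t')\,\theta\theta'$, a contradiction.
Therefore $\theta\to0$.

\emph{Case 2: $\alpha\in\K$ or $\beta\in\K$.} Changing signs in Case 1 gives $\theta'\to0$, so
$\theta\to\ip\alpha\beta$.

\emph{Case 3: $\det\alpha<0$ and $\det\beta<0$.} For large $k$ none of the four vectors vanishes.
Knowing the sum and the product of $\theta$ and $\theta'$, we obtain
\[
2\theta=\ip{\alpha^k}{\beta^k}+\sgn(\theta-\theta')\sqrt{\ip{\alpha^k}{\beta^k}^2-\det\alpha^k\det\beta^k}.
\]
By \eqref{four}, the vector $\gamma^k$ associated with $(\alpha^k,\beta^k)$ is
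\[
\gamma^k=\sqrt2\,\big(\sqrt\theta-\sqrt{\theta'}\big)\big(\sqrt{s't'}\,(1,w')+\sqrt{st}\,(1,-w)\big).
\]
So $\sgn\gamma_1^k=\sgn(\theta-\theta')$, and $\gamma=\lim\gamma^k$ lies in $\K\cup(-\K)$. If
$\gamma_1\ne0$, the signs converge. If $\gamma_1=0$, then $\gamma=0$, so $\alpha$ is parallel to
$\hat\beta$ and the square root tends to zero. In both cases $\theta\to\kappa(\alpha,\beta)$.
\end{proof}

The next lemma relates $\kappa$ to the stationarity conditions.

\begin{lema}\label{lem:M}
Let $(x,y)\in\Omega$, and let $(\alpha,\beta)\in\C$ satisfy \eqref{weak}.
\begin{itemize}
\item[\rm(a)] If there is a unit vector $w$ with
\begin{equation}\label{frame}
x\in\R_+(1,w),\qquad y\in\R_+(1,-w),\qquad \alpha\perp(1,w),\qquad \beta\perp(1,-w),
\end{equation}
then $(\alpha,\beta)\in N_\Omega(x,y)$.
\item[\rm(b)] If $\kappa(\alpha,\beta)=0$, then $(\alpha,\beta)\in N_\Omega(x,y)$.
\item[\rm(c)] Condition \eqref{Kcond} for the block $(x,y)$ implies $\kappa(\alpha,\beta)=0$. The
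converse holds if the ULSC requirement for this block is met.
\end{itemize}
\end{lema}

\begin{proof}
(a) By \eqref{frame} and \eqref{weak}, the relations \eqref{perp} hold, even if $x$ or $y$ vanishes.
We have $\det\alpha=-\|\alpha_\perp\|^2$, $\det\beta=-\|\beta_\perp\|^2$ and
$\ip\alpha\beta=\ip{\alpha_\perp}{\beta_\perp}$. So membership in $\C$ forces equality in the
Cauchy--Schwarz inequality. Hence $\alpha_\perp=(1-t)u$ and $\beta_\perp=tu$ for some vector $u$ and
some $t\in[0,1]$, and we can take $t=x_1/(x_1+y_1)$ if $(x,y)\ne0$.

Choose positive numbers $x_1^j\to x_1$ and $y_1^j\to y_1$ with $t_j:=x_1^j/(x_1^j+y_1^j)\to t$. By
Lemma \ref{lem:normal}, the pair $\big(\alpha_1(1,-w)+(1-t_j)u,\ \beta_1(1,w)+t_ju\big)$ is a regular
normal at $\big(x_1^j(1,w),\,y_1^j(1,-w)\big)$. Letting $j\to\infty$ proves (a).

(b) and (c). Condition \eqref{Kcond} gives $\ip\alpha\beta=0$ for a block of type $I_3$. For the
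other types, together with \eqref{weak}, it puts $\alpha$ or $\beta$ in $-\K$. So it implies
$\kappa(\alpha,\beta)=0$.

Conversely, let $\kappa(\alpha,\beta)=0$. Note that $(0,\beta)\in N_\Omega(x,0)$ for all $x\in\K$,
since it is a regular normal at $(x+\varepsilon e,0)$ for every $\varepsilon>0$. Up to symmetry there
are three cases.

\emph{Case 1: $x+y\in\inte\K$.} The pair is a regular normal. If $x$ and $y$ are nonzero, then
$\alpha_\perp$ and $\beta_\perp$ in \eqref{perp} both vanish, since otherwise both determinants are
negative and $\kappa>0$. So \eqref{Kcond} holds.

\emph{Case 2: $x\in\bd\K\setminus\{0\}$ and $y=0$.} Here $\alpha\in\R\hat x$. If $\ip\alpha\beta>0$,
then $\alpha\notin\K$ by \eqref{kappa}. So $\alpha$ is a negative multiple of $\hat x$,
$\ip\beta{\hat x}<0$, and the pair is a regular normal. Moreover,
$\det(tx-\beta)=\det\beta-2t\ip\beta{\hat x}$ shows that $tx-\beta\in\K$ for large $t$, which gives
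\eqref{Kcond}. If $\ip\alpha\beta=0$, then ULSC fails, and the pair is a limiting normal because either
$\alpha=0$ or \eqref{frame} holds.

\emph{Case 3: $x=y=0$.} If $\det\alpha\det\beta>0$, then $\ip\alpha\beta>0$, and by \eqref{kzero} one of
the two vectors lies in $-\K$. Then both determinants are positive, and both vectors lie in $-\K$. So
the pair is a regular normal and satisfies \eqref{Kcond}. Otherwise ULSC fails, say $\det\alpha=0$. Then
$\alpha=0$, or $\alpha\in\R\hat u$ for some $u\in\bd\K\setminus\{0\}$. In the latter case we apply Case 2
at $(\varepsilon u,0)$ and let $\varepsilon\downarrow0$.
\end{proof}

\section{The ALM for SOCMPCC with unbounded penalty parameters}

Given $\rho_k>0$ and multiplier estimates
$(\bar\lambda^k,\bar\mu^k,\bar\eta^k,\bar\Lambda^k,\bar\Gamma^k)$, the augmented Lagrangian of
\cite{LZZLZ26} is, up to an additive constant,
\begin{align*}
L_k=f+\frac{\rho_k}2\Big(&\big\|(g+\tfrac{\bar\lambda^k}{\rho_k})_+\big\|^2
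+\big\|h+\tfrac{\bar\mu^k}{\rho_k}\big\|^2+\big(\ip GH+\tfrac{\bar\eta^k}{\rho_k}\big)_+^2\\
&+\big\|\Pi_{\K^\circ}(G+\tfrac{\bar\Lambda^k}{\rho_k})\big\|^2
+\big\|\Pi_{\K^\circ}(H+\tfrac{\bar\Gamma^k}{\rho_k})\big\|^2\Big).
\end{align*}

\subsection{Algorithm framework and feasibility}

We recall the method. As we study infinite sequences, its termination test is omitted.

\medskip
\noindent{\bf Algorithm 1} \cite{LZZLZ26}. Choose $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$ and tolerances
$\epsilon_k\downarrow0$. Choose a compact box for $(\bar\lambda,\bar\mu,\bar\eta)$, with
$\bar\lambda\ge0$, a compact convex subset of $\K^\circ$ for $\bar\Lambda$ and $\bar\Gamma$, and initial
estimates in these safeguarding sets. For $k=0,1,\dots$, perform the following steps.
\begin{description}
\item[Step 1.] Find $z^k$ with $\|\nabla L_k(z^k)\|\le\epsilon_k$. Put $x^k=G(z^k)$ and $y^k=H(z^k)$.
\item[Step 2.] Compute
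\begin{gather*}
\lambda^k=(\bar\lambda^k+\rho_kg(z^k))_+,\qquad \mu^k=\bar\mu^k+\rho_kh(z^k),\qquad
\eta^k=(\bar\eta^k+\rho_k\ip{x^k}{y^k})_+,\\
\Lambda^k=\Pi_{\K^\circ}(\bar\Lambda^k+\rho_kx^k),\qquad \Gamma^k=\Pi_{\K^\circ}(\bar\Gamma^k+\rho_ky^k),
\end{gather*}
and project these vectors onto the safeguarding sets to obtain the next estimates.
\item[Step 3.] Set $\rho_{k+1}=\rho_k$ if $k=0$ or if each of the three numbers
\[
\big\|\big(\min\{\lambda^k,-g(z^k)\},\ \min\{\eta^k,-\ip{x^k}{y^k}\},\ h(z^k)\big)\big\|_\infty,\qquad
\frac{\|\Lambda^k-\bar\Lambda^k\|}{\rho_k},\qquad \frac{\|\Gamma^k-\bar\Gamma^k\|}{\rho_k}
\]
is at most $\sigma$ times its previous value. Otherwise set $\rho_{k+1}=\tau\rho_k$.
\end{description}

If $\{\rho_k\}$ is bounded, these three numbers tend to zero and the multipliers are bounded along
convergent subsequences. Every limit point is then K-stationary \cite[Theorem 3.3]{LZZLZ26}. We treat
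the remaining case.

\begin{defi}
An \emph{ALM sequence} with limit $z^*$ consists of points $z^k\to z^*$, parameters $\rho_k\to\infty$ and
bounded estimates such that $\nabla L_k(z^k)\to0$. Its multipliers are defined as in Step 2.
\end{defi}

When $\{\rho_k\}$ is unbounded, every convergent subsequence generated by Algorithm 1 is an ALM sequence.
We work with the \emph{combined multipliers}
\[
\alpha^k=\Lambda^k+\eta^ky^k,\qquad \beta^k=\Gamma^k+\eta^kx^k,\qquad
\omega^k=(\lambda^k,\mu^k,\alpha^k,\beta^k).
\]
With $c=\ip GH_+$, define the infeasibility measure $\Phi$ and the residual $r$ by
\begin{align*}
\Phi&=\tfrac12\big(\|g_+\|^2+\|h\|^2+c^2+\|\Pi_{\K^\circ}(G)\|^2+\|\Pi_{\K^\circ}(H)\|^2\big),\\
r&=(r_g,r_h,r_G,r_H)=\big(g_+,\ h,\ \Pi_{\K^\circ}(G)+cH,\ \Pi_{\K^\circ}(H)+cG\big).
\end{align*}
Then $X=\{z:\Phi(z)=0\}$ and $\nabla\Phi=\nabla F\,r$. Since projections are nonexpansive, every ALM
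sequence satisfies
\begin{equation}\label{grad}
\nabla L_k(z^k)=\nabla f(z^k)+\nabla F(z^k)\omega^k,\qquad \|\omega^k-\rho_kr(z^k)\|\le C .
\end{equation}

\begin{defi}
The \emph{residual condition} holds at $z^*\in\R^n$ if there is $\ell>0$ such that
\begin{equation}\label{R}
\|r(z)\|\le\ell\,\|\nabla F(z)r(z)\|\qquad\text{for all $z$ near $z^*$}.\tag{R}
\end{equation}
\end{defi}

Without $G$ and $H$, this is the Polyak--\L{}ojasiewicz condition that Andreani et al.\ \cite{AHPS25} use
for nonlinear programs. Proposition \ref{prop:R} gives verifiable sufficient conditions for it.

\begin{lema}\label{lem:loj}
We have $\ip{r_G}{r_H}\ge c^3\ge0$ everywhere, and $\Phi\le C\|r\|^{4/3}$ on each bounded set.
\end{lema}

\begin{proof}
We pair the two partial gradients, a familiar device for merit functions; see, e.g., \cite{CT05}. With
$U=\Pi_{\K^\circ}(G)$ and $V=\Pi_{\K^\circ}(H)$,
\[
\ip{r_G}{r_H}=\ip UV+c\|U\|^2+c\|V\|^2+c^3\ge c^3 .
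\]
Hence $c\le\|r\|^{2/3}$. Also $\|U\|\le\|r\|+c\|H\|$ and $\|V\|\le\|r\|+c\|G\|$. Since
$\|r\|\le C\|r\|^{2/3}$ on a bounded set, the estimate follows.
\end{proof}

Theorem \ref{thm:feas} shows that \eqref{R} gives feasibility, with a rate, and bounded combined multipliers.

\begin{thm}\label{thm:feas}
Let $\{z^k\}$ be an ALM sequence whose limit $z^*$ satisfies \eqref{R}. Then $z^*$ is feasible,
$\{\omega^k\}$ is bounded, and $\dist(z^k,X)=O(\rho_k^{-1/3})$.
\end{thm}

\begin{proof}
By \eqref{grad}, $\rho_k\nabla F(z^k)r(z^k)$ is bounded. By \eqref{R}, so is $\rho_kr(z^k)$, and hence so is
$\omega^k$. Lemma \ref{lem:loj} gives $\Phi(z^k)=O(\rho_k^{-4/3})$, so $z^*\in X$.

By \eqref{R} and Lemma \ref{lem:loj}, there is $c_0>0$ with $\|\nabla(\Phi^{1/4})\|\ge c_0$ at all infeasible
points near $z^*$. Let $p^k$ minimize $\Phi^{1/4}+\frac{c_0}2\|\cdot-z^k\|$. Then
$\|p^k-z^k\|\le2\Phi(z^k)^{1/4}/c_0$. If $p^k$ is infeasible, minimality gives
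$\|\nabla(\Phi^{1/4})(p^k)\|\le c_0/2$. So $p^k\in X$ for large $k$.
\end{proof}

\subsection{Convergence analysis}

By Theorem \ref{thm:feas}, under \eqref{R} we may pass to a subsequence along which $\omega^k$ converges.
Theorem \ref{thm:law} describes every such limit. Here $\C_i$ and $\kappa$ refer to the cone $\K_i$.

\begin{thm}\label{thm:law}
Let $\{z^k\}$ be an ALM sequence with limit $z^*$, and let
$\omega^k\to\omega^*=(\lambda^*,\mu^*,\alpha^*,\beta^*)$.
\begin{itemize}
\item[\rm(i)] The point $z^*$ is feasible, $\omega^*$ is a C-multiplier, and
$(\alpha_i^*,\beta_i^*)\in\C_i$ for all $i$.
\item[\rm(ii)] With $\kappa^*=\sum_{i=1}^J\kappa(\alpha_i^*,\beta_i^*)$,
\begin{equation}\label{law}
\lim_{k\to\infty}\frac{(\eta^k)^3}{\rho_k}=\frac{\kappa^*}{1+\|G^*\|^2+\|H^*\|^2}.
\end{equation}
\item[\rm(iii)] If $\eta^k=o(\rho_k^{1/3})$, then $\omega^*$ is an M-multiplier.
\item[\rm(iv)] If $\omega^*$ is a K-multiplier, then $\eta^k=o(\rho_k^{1/3})$. The converse holds if
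$\omega^*$ satisfies ULSC.
\item[\rm(v)] If $\kappa^*>0$, then $\liminf_k\rho_k^{1/3}\dist(z^k,X)>0$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{grad} and Lemma \ref{lem:loj}, $\Phi(z^k)=O(\rho_k^{-4/3})$. So $z^*$ is feasible, and
$\eta^k$, $\Lambda^k$ and $\Gamma^k$ are $O(\rho_k^{1/3})$. Define
\[
a^k=\Pi_\K\big(x^k+\tfrac{\bar\Lambda^k}{\rho_k}\big),\quad
b^k=\Pi_\K\big(y^k+\tfrac{\bar\Gamma^k}{\rho_k}\big),\quad
\tilde\alpha^k=\Lambda^k+\eta^kb^k,\quad \tilde\beta^k=\Gamma^k+\eta^ka^k .
\]
Moreau's decomposition gives $\ip{\Lambda_i^k}{a_i^k}=\ip{\Gamma_i^k}{b_i^k}=0$ for all $i$, and
\begin{equation}\label{close}
x^k-a^k=\frac{\Lambda^k-\bar\Lambda^k}{\rho_k}=O(\rho_k^{-2/3}),\qquad
y^k-b^k=\frac{\Gamma^k-\bar\Gamma^k}{\rho_k}=O(\rho_k^{-2/3}).
\end{equation}
Therefore $(a^k,b^k)\to(G^*,H^*)$, and $(\tilde\alpha^k,\tilde\beta^k)=(\alpha^k,\beta^k)+O(\rho_k^{-1/3})$
tends to $(\alpha^*,\beta^*)$. Since $\Lambda^k\circ a^k=\Gamma^k\circ b^k=0$, we also have
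\begin{equation}\label{jordan}
\tilde\alpha^k\circ a^k=\eta^k\,a^k\circ b^k=\tilde\beta^k\circ b^k .
\end{equation}

(i) In the limit, \eqref{jordan} gives $\alpha^*\circ G^*=\beta^*\circ H^*$. Clearly $\lambda^*\ge0$, and
$\lambda_j^k=0$ for $j\notin I_g$ and large $k$. By \eqref{grad}, $\omega^*$ is a multiplier. Apply Lemma
\ref{lem:kappa} to
\begin{equation}\label{ABPQ}
A^k=\eta^ka_i^k,\qquad B^k=\eta^kb_i^k,\qquad P^k=-\Lambda_i^k,\qquad Q^k=-\Gamma_i^k .
\end{equation}
It shows that $(\alpha_i^*,\beta_i^*)\in\C_i$, which proves (i), and that
\begin{equation}\label{blocklimit}
(\eta^k)^2\ip{a_i^k}{b_i^k}\to\kappa(\alpha_i^*,\beta_i^*),\qquad i=1,\dots,J.
\end{equation}

(ii) It suffices to consider subsequences along which $\eta^k$ is bounded or tends to infinity. In the first
case the left side of \eqref{law} is zero, and $\kappa^*=0$ by \eqref{blocklimit}.

In the second case $\rho_k\ip{x^k}{y^k}=\eta^k-\bar\eta^k$ for large $k$. Moreover,
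$\Lambda^k/\eta^k=\alpha^k/\eta^k-y^k\to-H^*$, and similarly $\Gamma^k/\eta^k\to-G^*$. By \eqref{close},
\[
\frac{\rho_k}{\eta^k}\ip{a^k}{b^k}
=\frac{\rho_k}{\eta^k}\Big(\ip{x^k}{y^k}-\ip{x^k-a^k}{y^k}-\ip{a^k}{y^k-b^k}\Big)
\to1+\|H^*\|^2+\|G^*\|^2 .
\]
Dividing $(\eta^k)^2\ip{a^k}{b^k}\to\kappa^*$ by this relation gives \eqref{law}.

(iii) and (iv). By \eqref{law}, $\eta^k=o(\rho_k^{1/3})$ holds if and only if
$\kappa(\alpha_i^*,\beta_i^*)=0$ for all $i$. Now apply Lemma \ref{lem:M}(b) and (c).

(v) Let $p^k$ be a point of $X$ nearest to $z^k$. Put $u=a^k-G(p^k)$, $v=b^k-H(p^k)$ and
$\delta_k=\|(u,v)\|$. We have $\ip{\Lambda^k}u\ge0$, $\ip{\Gamma^k}v\ge0$ and $\ip{a^k-u}{b^k-v}=0$. Hence
\[
\ip{\tilde\alpha^k}u+\ip{\tilde\beta^k}v\ge\eta^k\big(\ip{b^k}u+\ip{a^k}v\big)
=\eta^k\big(\ip{a^k}{b^k}+\ip uv\big).
\]
It follows that $(\eta^k)^2\ip{a^k}{b^k}\le C\eta^k\delta_k+(\eta^k\delta_k)^2$. The left side tends to
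$\kappa^*>0$, so $\liminf\eta^k\delta_k>0$. Since $\eta^k=O(\rho_k^{1/3})$ and
$\delta_k\le C\dist(z^k,X)+O(\rho_k^{-2/3})$, the claim follows.
\end{proof}

\begin{remark}
If $I_4=I_5=I_6=\emptyset$, then ULSC is vacuous, and $\omega^*$ is an S-multiplier by Lemma
\ref{lem:normal}. At a nondegenerate point the multiplier is unique. Under ULSC, part (iv) then says that
the conclusion of \cite[Theorem 3.4]{LZZLZ26} holds \emph{if and only if} $\eta^k=o(\rho_k^{1/3})$.
\end{remark}

Proposition \ref{prop:R} shows how to verify \eqref{R}. It also shows that \eqref{R} is the weakest condition
that bounds the combined multipliers of all ALM sequences, in analogy with \cite{AHPS25}. We call a
C-multiplier for the objective $f=0$ \emph{abnormal}.

\begin{prop}\label{prop:R}
Condition \eqref{R} holds at $z^*$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] $z^*\in X$ has no nonzero abnormal multiplier. This includes all nondegenerate points.
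\item[\rm(b)] $z^*\in X$, the mappings $g$ and $h$ are affine, and every abnormal multiplier has
$(\alpha,\beta)=0$.
\item[\rm(c)] $z^*$ is arbitrary, and the constraints on $z=(u,y,s)$ are $Du\le b_0$, $s=Nu+My+q_0$ and
$\K\ni y\perp s\in\K$, where $M$ is positive definite and $Du\le b_0$ is solvable.
\end{itemize}
Conversely, if \eqref{R} fails at $z^*\in X$, then for $f=0$ there is an ALM sequence with limit $z^*$ and
$\|\omega^k\|\to\infty$.
\end{prop}

\begin{proof}
Let \eqref{R} fail at $z^*\in X$. There are $z^k\to z^*$ such that $r^k=r(z^k)$ satisfies
$\|\nabla F(z^k)r^k\|<\|r^k\|/k^2$. Take $f=0$ and zero estimates, so that $\omega^k=\rho_kr^k$. The choice
$\rho_k=k/\|r^k\|$ proves the last assertion. The choice $\rho_k=1/\|r^k\|$ gives an ALM sequence with
$\|\omega^k\|=1$. By Theorem \ref{thm:law}(i), a subsequence of $\{\omega^k\}$ tends to an abnormal multiplier
of norm one. This is impossible in case (a).

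If $g$ and $h$ are affine and $p$ is the projection of $z$ onto the nonempty set $\{g\le0,\,h=0\}$, then
$\|(r_g,r_h)\|^2\le\ip{\nabla g\,r_g+\nabla h\,r_h}{z-p}$. Hoffman's bound
$\|z-p\|\le C\|(r_g,r_h)\|$ \cite{Hof52} therefore gives
\begin{equation}\label{hoffman}
\|(r_g,r_h)\|\le C\|\nabla g\,r_g+\nabla h\,r_h\| .
\end{equation}
In case (b), the above subsequence has $(\alpha^k,\beta^k)\to0$, so
$\nabla g\,\lambda^k+\nabla h\,\mu^k\to0$. By \eqref{hoffman}, $\omega^k\to0$, a contradiction.

In case (c), with $h=s-Nu-My-q_0$, we have $\nabla\Phi=(D^Tr_g-N^Tr_h,\ r_G-M^Tr_h,\ r_H+r_h)$. Let
$\delta=\|\nabla\Phi\|$. By Lemma \ref{lem:loj},
\[
0\le\ip{r_G}{r_H}\le-\ip{r_h}{Mr_h}+C\delta\|r_h\|+\delta^2 .
\]
Hence $r_h$, $r_G$, $r_H$ and $D^Tr_g$ have norm at most $C\delta$. Applying \eqref{hoffman} to the system
$Du\le b_0$ bounds $r_g$ as well.
\end{proof}

Case (c) contains the high-dimensional test problems of \cite[Section 4]{LZZLZ26}. For these problems, every
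limit point of Algorithm 1 is thus feasible and C-stationary, with no further assumption.

\subsection{Convergence under a curvature bound}

From now on all data are twice continuously differentiable. As $L_k$ need not be, we put
\[
D^2L_k(z;d)=\limsup_{t\to0}\frac{L_k(z+td)+L_k(z-td)-2L_k(z)}{t^2}
\]
and consider iterates that satisfy, for some $\nu_k\ge0$,
\begin{equation}\label{curv}
D^2L_k(z^k;d)\ge-\nu_k\|d\|^2\qquad\text{for all }d\in\R^n .
\end{equation}
A local minimizer of $L_k$ satisfies \eqref{curv} with $\nu_k=0$.

For MPCCs, one tests second-order conditions along directions tangent to a level set of the product $G_iH_i$
\cite{Sch01,ASS18}. To handle curved cones, we combine such directions with automorphisms of $\K$. In the next
lemma we use the notation from the proof of Theorem \ref{thm:law} and drop the index $k$ from
$x,y,a,b$ and the multipliers.

\begin{lema}\label{lem:curv}
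Consider an ALM sequence with $\omega^k\to\omega^*$. There is $C$ such that the following holds for large $k$.
Let $d,v,\xi,\zeta$ satisfy
\begin{gather}
a+t\xi\in\K\ \text{ and }\ b+t\zeta\in\K\ \text{ for small }|t|,\qquad \ip\xi b+\ip a\zeta=0,\label{face}\\
\nabla g_j(z^k)^Td=0\quad(j\in I_g),\qquad \J h(z^k)d=0,\label{tang}\\
\J G(z^k)d=\xi+v\circ a,\qquad \J H(z^k)d=\zeta-v\circ b.\notag
\end{gather}
Then
\[
D^2L_k(z^k;d)\le C\|d\|^2+2\eta\ip\xi\zeta-\ip{v\circ\tilde\alpha}{v\circ a+2\xi}
-\ip{v\circ\tilde\beta}{v\circ b-2\zeta}.
\]
\end{lema}

\begin{proof}
Put $x(t)=G(z^k+td)$, $y(t)=H(z^k+td)$ and
\[
a(t)=\exp(t\Arw(v))(a+t\xi),\qquad b(t)=\exp(-t\Arw(v))(b+t\zeta).
\]
The last two curves lie in $\K$ for small $|t|$. With primes denoting derivatives at $t=0$,
\[
a'=x',\qquad b'=y',\qquad a''=v\circ(v\circ a+2\xi),\qquad b''=v\circ(v\circ b-2\zeta).
\]
Since $\Arw(v)$ is symmetric, $\ip{a(t)}{b(t)}=\ip ab+t^2\ip\xi\zeta$. Hence
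\begin{equation}\label{der}
\ip{a'}b+\ip a{b'}=0,\qquad 2\ip{a'}{b'}=2\ip\xi\zeta-\ip{a''}b-\ip a{b''}.
\end{equation}

For large $k$, the penalty terms of $g_j$ with $j\notin I_g$ vanish near $z^k$. Every other penalty term in
$L_k(z^k+td)$ has the form $\frac{\rho_k}2\dist^2(u(t),S)$ with $S$ closed and convex. It is at most
$\frac{\rho_k}2\|u(t)-\pi(t)\|^2$ for any curve $\pi$ in $S$ with $\pi(0)=\Pi_S(u(0))$, with equality at $t=0$.
We take $\pi=a(\cdot)$ and $\pi=b(\cdot)$ for the two cone terms, and constant $\pi$ for the others. The second
derivative of such a majorant is
\[
\rho_k\|u'-\pi'\|^2+\ip{\rho_k(u(0)-\pi(0))}{u''-\pi''},
\]
and $\rho_k(u(0)-\pi(0))$ is the corresponding multiplier from Step 2. Summing, we obtain
\begin{align*}
D^2L_k(z^k;d)\le{}& d^T\nabla^2\big(f+\ip{\omega^k}F\big)(z^k)\,d+\rho_k\big(\ip{a'}y+\ip x{b'}\big)^2\\
&+2\eta\ip{a'}{b'}-\ip\Lambda{a''}-\ip\Gamma{b''}.
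\end{align*}
The first term is at most $C\|d\|^2$. By \eqref{der}, the second equals
$\rho_k(\ip{a'}{y-b}+\ip{x-a}{b'})^2$, which is $O(\rho_k^{-1/3})\|d\|^2$ by \eqref{close}. By \eqref{der} again,
the last line equals $2\eta\ip\xi\zeta-\ip{\tilde\alpha}{a''}-\ip{\tilde\beta}{b''}$. Inserting $a''$ and $b''$
completes the proof.
\end{proof}

Theorem \ref{thm:second} shows that a mild curvature bound gives M-stationarity, even when $\eta^k$ grows like
$\rho_k^{1/3}$, and that a uniform bound gives more.

\begin{thm}\label{thm:second}
Let $\{z^k\}$ be an ALM sequence satisfying \eqref{curv}. Suppose that its limit $z^*$ satisfies \eqref{R} and
relaxed nondegeneracy; both hold if $z^*$ is feasible and nondegenerate. Then $\{\omega^k\}$ is bounded, and each
of its accumulation points $\omega^*$ has the following properties.
\begin{itemize}
\item[\rm(i)] If $\nu_k=o(\rho_k^{1/3})$, then $\omega^*$ is an M-multiplier.
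\item[\rm(ii)] If $\{\nu_k\}$ is bounded, then in addition
\begin{equation}\label{beyond}
\alpha_i^*\in-\K_i\quad\text{or}\quad\beta_i^*\in-\K_i\qquad\text{for every }i\in I_6\text{ with }m_i\ge3 .
\end{equation}
\item[\rm(iii)] If $\{\nu_k\}$ is bounded and $\omega^*$ satisfies ULSC, then $\omega^*$ is an S-multiplier. It is
then a K-multiplier if and only if $\ip{\alpha_i^*}{\beta_i^*}=0$ for all $i\in I_3$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{thm:feas}, $\{\omega^k\}$ is bounded, and we may assume that $\omega^k\to\omega^*$. Let $E$
collect a maximal subfamily of the functions $g_j$ $(j\in I_g)$ and $h_j$ whose gradients at $z^*$ are linearly
independent. By the constant rank assumption, $\J E(z^k)d=0$ implies \eqref{tang} for large $k$. The linear maps
\[
T_k(d,v)=\big(\J E(z^k)d,\ \ \J G(z^k)d-v\circ a^k,\ \ \J H(z^k)d+v\circ b^k\big)
\]
converge to a map whose adjoint is
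\[
(\pi,\alpha,\beta)\mapsto\big(\nabla E(z^*)\pi+\nabla G(z^*)\alpha+\nabla H(z^*)\beta,\ \
\beta\circ H^*-\alpha\circ G^*\big).
\]
This adjoint is injective by relaxed nondegeneracy. So for large $k$ the maps $T_k$ have uniformly bounded right
inverses. Solving $T_k(d,v)=(0,\xi,\zeta)$ and using Lemma \ref{lem:curv} and \eqref{curv}, we get
\begin{equation}\label{test}
2\eta^k\ip\xi\zeta\ge-C(1+\nu_k)\big(\|\xi\|^2+\|\zeta\|^2\big)\qquad
\text{whenever $(\xi,\zeta)$ satisfies \eqref{face}}.
\end{equation}
Below, a vector belonging to one block is extended by zero to the other blocks.

(i) Fix $i$. If $\kappa(\alpha_i^*,\beta_i^*)=0$, then Lemma \ref{lem:M}(b) applies. So let
$\kappa(\alpha_i^*,\beta_i^*)>0$. We show that block $i$ satisfies \eqref{frame}, so that Lemma \ref{lem:M}(a)
applies.

By \eqref{law}, $1+\nu_k=o(\eta^k)$. With the notation \eqref{ABPQ}, the numbers $\theta_k=\ip{A^k}{B^k}$ have a
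positive limit by \eqref{blocklimit}. Since $\theta_k=\ip{\tilde\alpha_i^k}{A^k}=\ip{\tilde\beta_i^k}{B^k}$, both
$A^k$ and $B^k$ stay away from zero. We claim that $\|B^k\|\to\infty$. Otherwise, there is a subsequence along
which $B^k$ is bounded and one of the following cases holds.

\emph{Case 1: $A^k$ is bounded.} The pairs $(\xi,\zeta)=(-A^k,B^k)$ are bounded, satisfy \eqref{face}, and have
$\ip\xi\zeta=-\theta_k$. Then \eqref{test} gives $\eta^k\theta_k\le C(1+\nu_k)$, a contradiction.

\emph{Case 2: $A^k\in\inte\K_i$.} The pairs $(\xi,\zeta)=(-\theta_kB^k/\|B^k\|^2,\ B^k)$ have the same three
properties, and give the same contradiction.

\emph{Case 3: $A^k\in\bd\K_i$ and $\|A^k\|\to\infty$.} The vector $Q^k=A^k-\tilde\beta_i^k\in\K_i$ is orthogonal
to $B^k$, and $\|Q^k\|\to\infty$. So $Q^k=t_k\hat B^k\in\bd\K_i$ with $t_k\to\infty$. Hence
$\det\tilde\beta_i^k=-2\ip{A^k}{\hat Q^k}=-2t_k\theta_k\to-\infty$, which contradicts the convergence of
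$\tilde\beta_i^k$.

This proves the claim, and $\|A^k\|\to\infty$ follows by symmetry. Along a subsequence, $A^k/\|A^k\|$ and
$B^k/\|B^k\|$ converge to unit vectors in $\K_i$. As $\theta_k$ is bounded, these are orthogonal, so they are
positive multiples of $(1,w)$ and $(1,-w)$ for a unit vector $w$. Then $G_i^*\in\R_+(1,w)$ and
$H_i^*\in\R_+(1,-w)$. Dividing $\theta_k$ by $\|A^k\|$ and by $\|B^k\|$ gives $\alpha_i^*\perp(1,w)$ and
$\beta_i^*\perp(1,-w)$. This is \eqref{frame}.

(ii) Let $i\in I_6$ and $m_i\ge3$. Write $(\alpha,\beta)=(\alpha_i^*,\beta_i^*)$ and
$\delta_k=\|(a_i^k,b_i^k)\|$, so that $\delta_k\to0$. If $\delta_k=0$ infinitely often, then $\alpha$ is a limit
of vectors $\Lambda_i^k\in-\K_i$, and we are done. Otherwise we may assume that
$(a_i^k,b_i^k)/\delta_k\to(p,q)\ne0$, with $p,q\in\K_i$. By \eqref{jordan},
\begin{equation}\label{pq}
\alpha\circ p=\beta\circ q,\qquad \ip\alpha p=\ip\beta q\ge0 .
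\end{equation}

Fix $u\in\R^{m_i}$ and solve $T_k(d,v')=(0,\ u\circ a^k,\ -u\circ b^k)$ with $(d,v')=O(\delta_k)$. Lemma
\ref{lem:curv} applies with $\xi=\zeta=0$ and $v=u+v'$. Every term containing $v'$ is $O(\delta_k^2)$, because it
is either quadratic in $v'$ or contains $a_i^k$ or $b_i^k$. As $\nu_k$ is bounded, we obtain
\[
\ip{u\circ\tilde\alpha_i^k}{u\circ a_i^k}+\ip{u\circ\tilde\beta_i^k}{u\circ b_i^k}\le O(\delta_k^2).
\]
Dividing by $\delta_k$ and passing to the limit gives
\[
\varphi(u):=\ip{u\circ\alpha}{u\circ p}+\ip{u\circ\beta}{u\circ q}\le0\qquad\text{for all }u\in\R^{m_i}.
\]
By \eqref{pq}, $\varphi(e)\ge0$, so $e$ maximizes $\varphi$. Hence
$0=\nabla\varphi(e)=2\alpha\circ p+2\beta\circ q$, and \eqref{pq} gives $\alpha\circ p=\beta\circ q=0$. Summing
$\varphi$ over the last $m_i-1$ coordinate vectors now yields
\[
(m_i-2)(\alpha_1p_1+\beta_1q_1)\le0,
\]
where the subscript $1$ denotes the first coordinate. Thus either $p\ne0$ and $\alpha_1\le0$, or $q\ne0$ and
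$\beta_1\le0$. In the first case, $\alpha\circ p=0$ implies $\det\alpha=0$, so $\alpha\in-\K_i$. In the second
case, $\beta\in-\K_i$ in the same way.

(iii) We claim that $\kappa(\alpha_i^*,\beta_i^*)=0$ for all $i\notin I_3$. This is clear for $i\in I_1\cup I_2$,
and follows from (ii) if $i\in I_6$ and $m_i\ge3$. In the remaining cases, a positive value would imply
\eqref{frame} by the proof of (i), and in particular $m_i\ge2$. Then $\alpha_\perp$ or $\beta_\perp$ in
\eqref{perp} vanishes, because $i\in I_4\cup I_5$ or $m_i=2$. So $\ip{\alpha_i^*}{\beta_i^*}=0$, contrary to
\eqref{kzero}.

By Lemma \ref{lem:M}(c), \eqref{Kcond} holds for all $i\notin I_3$. By Lemma \ref{lem:normal}, all pairs
$(\alpha_i^*,\beta_i^*)$ are therefore regular normals. For $i\in I_3$, \eqref{perp} shows that \eqref{Kcond} is
equivalent to $\ip{\alpha_i^*}{\beta_i^*}=0$.
\end{proof}

\begin{remark}
Condition \eqref{beyond} does not follow from M-stationarity. Minimize $-x_3-y_3$ over
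$(x,y)\in\Omega\subset\R^3\times\R^3$. The origin is nondegenerate, with multiplier $\alpha=\beta=(0,0,1)$. It is
M-stationary by Lemma \ref{lem:M}(a) with $w=(1,0)$, but it violates \eqref{beyond}.
\end{remark}

\begin{remark}
ULSC is generic: for almost every $p\in\R^n$, all multipliers at nondegenerate points satisfy it when $f$ is
replaced by $f+\ip p\cdot$. To see this, fix the sets $I_g,I_1,\dots,I_6$. They define a manifold of values of $F$
whose normal space is $W$, and nondegeneracy says that $F$ is transversal to it. So the pairs $(z,\omega)$, with $z$
nondegenerate of this type and $\omega\in W$, form a $C^1$ manifold of dimension $n$. For each $z$, ULSC fails only
on the zero set of a nonzero polynomial on $W$. The bad pairs thus form a null set, and so does their image under
the $C^1$ map $(z,\omega)\mapsto-\nabla f(z)-\nabla F(z)\omega$.
\end{remark}

\section{Illustrative examples}

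All examples are solved by hand. We write $\K^3$ for the three-dimensional second-order cone. The first two examples
satisfy every hypothesis of \cite[Theorem 3.4]{LZZLZ26} and violate its conclusion.

\begin{ex}\label{ex1}
Consider
\[
\min\ z_1+z_4\quad\text{s.t.}\quad \K^3\ni(1,z_1,z_2)\perp(1,z_3,z_4)\in\K^3 .
\]
The feasible points are $z=(w,-w)$ with $w\in\R^2$ and $\|w\|=1$. Each of them is nondegenerate. The vectors
$\nabla G\,\hat G=(-w,0)$ and $\nabla H\,\hat H=(0,w)$ are linearly independent, so the SOCMPCC-weak-Robinson's CQ
holds. Any multiplier has $\bar\alpha=(-1,0)$ and $\bar\beta=(0,-1)$, while \eqref{Kcond} requires both vectors to be
parallel to $w$. Hence the problem has \emph{no} K-stationary point.

The functions $L_k$ are coercive, uniformly in $k$, and $L_k\le f+O(1/\rho_k)$ on $X$. Let $z^k$ be a global
minimizer of $L_k$. Then $\{z^k\}$ is bounded. Since no limit point is K-stationary, $\rho_k\to\infty$. The bound on
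$L_k(z^k)$ now shows that all limit points are feasible and optimal. So $z^k$ tends to the unique minimizer, given by
$w=(-1,1)/\sqrt2$, and \cite[Theorem 3.4]{LZZLZ26} fails. The termination test
$\|z^k-z^{k-1}\|\le\varepsilon$ of \cite{LZZLZ26} makes no difference, since one can add a variable on which nothing
depends and let it oscillate.

At the minimizer, $\alpha^*=(-1/\sqrt2,-1,0)$ and $\beta^*=(-1/\sqrt2,0,-1)$. Both determinants equal $-1/2$, and
$\ip{\alpha^*}{\beta^*}=1/2$, so $\kappa^*=1/4$. By Theorems \ref{thm:feas} and \ref{thm:law},
$(\eta^k)^3/\rho_k\to1/20$, and $\dist(z^k,X)$ has exact order $\rho_k^{-1/3}$.
\end{ex}

\begin{ex}\label{ex2}
Consider
\[
\min\ z_3+\|z\|^2\quad\text{s.t.}\quad \K^3\ni(1+z_1,1,0)\perp(1+z_2,-1,z_3^2)\in\K^3 .
\]
The only feasible point is $0$. There $\nabla G\,\hat G=(1,0,0)$ and $\nabla H\,\hat H=(0,1,0)$, so the
SOCMPCC-weak-Robinson's CQ holds. The derivatives of $G$ and $H$ with respect to $z_3$ vanish at $0$, and that of $f$
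does not. So there is no multiplier of any kind. As in Example \ref{ex1}, global minimizers of $L_k$ tend to $0$, with
$\rho_k\to\infty$.
\end{ex}

\begin{remark}
The proof in \cite{LZZLZ26} normalizes the multipliers and seeks a nontrivial vanishing combination of gradients. When
the normalized limit of $\eta^k$ is nonzero, nontriviality is checked only on $I_4$, which may be empty. In Example
\ref{ex1}, $\Lambda^k$ and $\eta^ky^k$ are unbounded and cancel to leading order.
\end{remark}

In the next two examples the safeguarding set for $\bar\Lambda,\bar\Gamma$ is $\{0\}$, the interval for $\bar\eta$ is
$[-1,0]$, and $\bar\eta^0=0$. All estimates then vanish. The iterates depend only on $\rho=\rho_k$ and have
$\ip GH>0$, so Step 3 forces $\rho_k\to\infty$.

\begin{ex}\label{ex3}
Take the nondegenerate constraints $0\le z_1\perp z_2\ge0$. For $f=-z_1-z_2$, the point $z^k=\rho^{-1/3}(1,1)$ is
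stationary for $L_k$. We have $\eta^k=\rho^{1/3}$, and the Hessian has eigenvalues $3\rho^{1/3}$ and $-\rho^{1/3}$. The
limit has multiplier $(1,1)$ and is not M-stationary. So $o(\rho_k^{1/3})$ cannot be replaced by $O(\rho_k^{1/3})$ in
Theorem \ref{thm:law}(iii) or in Theorem \ref{thm:second}(i).

For $f=-z_1$, take $z^k=(\rho^{-3/5},\rho^{-1/5})$. Then $\|\nabla L_k(z^k)\|=\rho^{-2/5}$, and \eqref{curv} holds with
$\nu_k=3\rho^{-1/5}$. The limit has multiplier $(1,0)$ and is not S-stationary. So ULSC cannot be dropped from Theorem
\ref{thm:second}(iii).
\end{ex}

\begin{ex}\label{ex4}
Consider, with $z=(s,t,u)$,
\[
\min\ -s+t+u\quad\text{s.t.}\quad 0\le s+2(t-u)\ \perp\ s-2(t-u)\ge0,\qquad 0\le t\perp u\ge0 .
\]
An abnormal multiplier at $0$ satisfies $\alpha_1+\beta_1=0$ and $\alpha_1\beta_1\ge0$, and therefore vanishes. So
\eqref{R} holds. The multipliers for the given objective satisfy
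\[
\alpha_1+\beta_1=1,\qquad \alpha_2=-1-2(\alpha_1-\beta_1),\qquad \beta_2=-1+2(\alpha_1-\beta_1).
\]
An M-multiplier would need $\alpha_1\beta_1=0$, which gives $\alpha_2\beta_2=-3$. So $0$ is not M-stationary.

Let $\eta>0$ solve $\eta=\rho/(4\eta^2)+\rho/(\rho+\eta)^2$, and put $s=1/(2\eta)$ and $t=u=-1/(\rho+\eta)$. This point
is stationary for $L_k$ and tends to $0$. Moreover $\eta^3/\rho\to1/4$, in agreement with \eqref{law}. With
$\psi=\ip GH=s^2-4(t-u)^2+tu$, the Hessian of $L_k$ is
\[
\rho\,{\rm diag}(0,1,1)+\eta\nabla^2\psi+\rho\nabla\psi\nabla\psi^T ,
\]
which is positive definite once $\rho>17\eta$. So relaxed nondegeneracy cannot be dropped from Theorem
\ref{thm:second}, even for affine data and strict local minimizers of the subproblems.
\end{ex}

\section{Conclusions}

With unbounded penalty parameters, the ALM of \cite{LZZLZ26} need not reach K-stationary points, even if its
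subproblems are solved globally. Under the residual condition its limit points are feasible and C-stationary, and the
complementarity multiplier follows the law \eqref{law}. Under ULSC, the ratio $(\eta^k)^3/\rho_k$, which the algorithm
computes at no cost, decides whether the limit multiplier satisfies the K-stationarity conditions. Under relaxed
nondegeneracy, $\rho_k^{1/3}$ is also the exact order of negative curvature below which M-stationarity is guaranteed.
Bounded negative curvature gives the stronger condition \eqref{beyond}, and S-stationarity under ULSC. We leave open
the analogue of \eqref{law} for semidefinite complementarity constraints.

\begin{thebibliography}{99}\small

\bibitem{AG03} F. Alizadeh and D. Goldfarb, Second-order cone programming,
\emph{Math. Program.} 95 (2003), 3--51.

\bibitem{AHPS25} R. Andreani, G. Haeser, R.W. Prado and L.D. Secchin, Primal-dual global convergence of an augmented
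Lagrangian method under the error bound condition, preprint, Optimization Online, 2025 (revised 2026).

\bibitem{AHSS19} R. Andreani, G. Haeser, L.D. Secchin and P.J.S. Silva, New sequential optimality conditions for
mathematical programs with complementarity constraints and algorithmic consequences,
\emph{SIAM J. Optim.} 29 (2019), 3201--3230.

\bibitem{ASS18} R. Andreani, L.D. Secchin and P.J.S. Silva, Convergence properties of a second order augmented
Lagrangian method for mathematical programs with complementarity constraints,
\emph{SIAM J. Optim.} 28 (2018), 2574--2600.

\bibitem{BM26} E.G. Birgin and J.M. Mart\'inez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and
cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity,
arXiv:2611.08404, 2026.

\bibitem{CT05} J.-S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone
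complementarity problem, \emph{Math. Program.} 104 (2005), 293--327.

\bibitem{GD22} L. Guo and Z. Deng, A new augmented Lagrangian method for MPCCs: theoretical and numerical comparison
with existing augmented Lagrangian methods, \emph{Math. Oper. Res.} 47 (2022), 1229--1246.

\bibitem{Hof52} A.J. Hoffman, On approximate solutions of systems of linear inequalities,
\emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{HPD26} W. Hou, Y. Peng and C. Ding, An inexact augmented Lagrangian method for semidefinite complementarity
optimization with applications, arXiv:2611.14885, 2026.

\bibitem{ISU12} A.F. Izmailov, M.V. Solodov and E.I. Uskov, Global convergence of augmented Lagrangian methods applied
to optimization problems with degenerate constraints, including problems with complementarity constraints,
\emph{SIAM J. Optim.} 22 (2012), 1579--1606.

\bibitem{JKMW23} X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth, An augmented Lagrangian method for optimization
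problems with structured geometric constraints, \emph{Math. Program.} 199 (2023), 1365--1415.

\bibitem{LZZLZ26} Y.-C. Liang, C.-Y. Zhu, S.-J. Zhang, G.-H. Lin and X. Zhu, Augmented Lagrangian method for
mathematical programs with second-order cone complementarity constraints, arXiv:2606.16820, 2026.

\bibitem{SCKG26} D.O. Santos, C.M. Costa, E.H.M. Krulikovski and M. Geremia, Augmented Lagrangian methods for nonlinear
semidefinite programming with complementarity constraints, arXiv:2606.08424, 2026.

\bibitem{Sch01} S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with
complementarity constraints, \emph{SIAM J. Optim.} 11 (2001), 918--936.

\bibitem{WTP26} J. Wang, A. Themelis and P. Patrinos, A smoothed augmented Lagrangian method for mathematical programs
with vertical complementarity constraints, arXiv:2610.18048, 2026.

\bibitem{YF11} T. Yan and M. Fukushima, Smoothing method for mathematical programs with symmetric cone complementarity
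constraints, \emph{Optimization} 60 (2011), 113--128.

\bibitem{YZ16} J.J. Ye and J. Zhou, First-order optimality conditions for mathematical programs with second-order cone
complementarity constraints, \emph{SIAM J. Optim.} 26 (2016), 2820--2846.

\bibitem{YZ17} J.J. Ye and J. Zhou, Exact formulas for the proximal/regular/limiting normal cone of the second-order
cone complementarity set, \emph{Math. Program.} 162 (2017), 33--50.

\bibitem{ZZZY19} X. Zhu, J. Zhang, J. Zhou and X. Yang, Mathematical programs with second-order cone complementarity
constraints: strong stationarity and approximation method, \emph{J. Optim. Theory Appl.} 181 (2019), 521--540.

\end{thebibliography}
\end{document}
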